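\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sech}{sech}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\vm}{\ve{m}}
\newcommand{\vx}{\ve{x}}
\newcommand{\vphi}{\ve{\phi}}
\newcommand{\tp}{^{\rm T}}
\newcommand{\dd}{\,{\rm d}}
\newtheorem{result}{Result}

\title{The Tightest Moment-Based Lower Bounds\\on the Fisher Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how much Fisher information $F(\theta)$ is guaranteed by finitely many output moments, known as functions of the parameter $\theta$. The four-moment bound $S(\theta)$ of Stein and Nossek and its extensions to arbitrary statistics project the score at one parameter value at a time. From the same data we derive a bound on weighted averages of $F(\theta)$ which dominates these projection bounds and is the best possible. For the first $2n$ moments of a real output, we characterize equality and show that the improvement is strict on an open and dense set of moment curves. For nearly discrete outputs we find the leading term in closed form; the gain can be an arbitrarily large factor. We also determine the best bound at a single parameter value. It equals $S(\theta)$ for unrestricted real outputs, but can be larger for bounded ones. Finally, for additive noise with kurtosis $\kappa<3$, we prove that $F(\theta)$ exceeds its Gaussian value by at least the factor $1+(3-\kappa)^2/(\kappa(\kappa-1))$. The excess over one is asymptotically exact as $\kappa\to1$ and as $\kappa\to3$.
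\end{abstract}
\begin{IEEEkeywords}
Convex duality, Fisher information lower bound, Gauss quadrature, kurtosis, moment problem, worst-case noise.
\end{IEEEkeywords}

\section{Introduction}
Suppose that a measurement system with random output $Z$ has been calibrated by sweeping a parameter $\theta$ through an interval and recording a few moments of $Z$. The likelihood remains unknown, and so does the Fisher information, which governs the accuracy of estimating $\theta$. A performance guarantee must then hold for every system that is compatible with the calibration. The best guarantee is the least Fisher information among these systems, and our aim is to determine it.

\subsection{System Models and Moment Data}
Let $\Theta$ be a compact interval, and let a dot denote $\partial/\partial\theta$. A \emph{model} is a jointly measurable family of densities $p(z;\theta)$ with respect to some $\sigma$-finite measure on the output set $\mathcal Z$, absolutely continuous in $\theta$ for each $z$. Its score and Fisher information are
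\begin{align}
s=\frac{\dot p}{p},\qquad F(\theta)=\E[s^2].
\end{align}
A model is \emph{finite} if it is carried by a fixed finite alphabet and its probabilities are positive $C^1$ functions of $\theta$.

The data are the moments
\begin{align}
\vm(\theta)=\E[\vphi(Z)],\qquad \vphi=(1,\phi_1,\dots,\phi_L)\tp,
\end{align}
and we only consider models for which $\E\|\vphi(Z)\|$ is integrable over $\Theta$. Throughout, $\vm$ is of class $C^1$ and takes values in the interior of the convex cone generated by $\vphi(\mathcal Z)$ in $\R^{L+1}$. Statements about $F$ at a single point presuppose the usual regularity condition $\dot{\vm}=\E[s\vphi]$ at that point. Finite models always satisfy it.

By the \emph{polynomial case} we mean $\mathcal Z=\R$ and $\vphi=(1,z,\dots,z^{2n})\tp$. The interior condition then says that the Hankel matrix $\ve H=[m_{j+k}]_{j,k=0}^n$ is positive definite \cite{Karlin}. For $n=2$ we also use the mean $\mu_1$, the variance $\mu_2$, the skewness $\gamma$, the kurtosis $\kappa$, and the gap in Pearson's inequality
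\begin{align}
\Delta=\kappa-\gamma^2-1>0.
\end{align}

\subsection{Known Fisher Information Lower Bounds}
Two moments give $F\geq\dot\mu_1^2/\mu_2$ \cite{Sankaran} \cite{Stein14}. With four moments, Stein and Nossek \cite{SN} obtained a bound which can be written as
\begin{align}\label{sn}
F(\theta)\geq S(\theta)=\frac{\dot\mu_1^2}{\mu_2}+\frac{(\dot\mu_2-\gamma\sqrt{\mu_2}\,\dot\mu_1)^2}{\mu_2^2\Delta}.
\end{align}
More generally, let the entries of a statistic $\ve t(z)$ and their pairwise products lie in the span of $\vphi$. Its mean $\ve\mu_t$ and its covariance $\ve R_t$, assumed invertible, are then known, and \cite{SNB} \cite{ZS}
\begin{align}\label{proj}
F(\theta)\geq S_{\ve t}(\theta)=\dot{\ve\mu}_t\tp\ve R_t^{-1}\dot{\ve\mu}_t.
\end{align}
For $\ve t=(z,\dots,z^n)\tp$ this is the bound of Jarrett \cite{Jarrett}, which we denote by $S_n$, so that $S=S_2$. The recent cumulant bounds for additive noise in \cite{BRT} are also projections. The quadratic one agrees with \eqref{sn}, and the cubic one needs the sixth moment.

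A small example shows what projection misses. Let
\begin{align}\label{example}
p(\pm1;\theta)=\frac{1\pm\theta}{4},\qquad p(\pm\tfrac12;\theta)=\frac{1\mp2\theta}{4},\qquad|\theta|\leq\tfrac14.
\end{align}
The mean and the variance are constant, so $S$ vanishes identically. The third moment, however, is $3\theta/8$. No model with these moments can have $F$ identically zero.

\subsection{Contribution and Outline}
For each positive continuous weight $w$, Section II establishes
\begin{align}\label{chain}
\int_\Theta wF\dd\theta\;\geq\;T_w\;\geq\;\int_\Theta wT\dd\theta\;\geq\;\int_\Theta wS_{\ve t}\dd\theta,
\end{align}
where $T_w$ is the best bound on the weighted information and $T(\theta)$ is the best pointwise bound. Both are given by variational formulas. Section III evaluates them in special cases. There we also prove that $T=S_n$ in the polynomial case, so that any improvement of \eqref{sn} from the same moments has to involve more than one parameter value or some knowledge about the system. Section IV shows that $T_w$ is a strict improvement for generic moment curves. Section V gives explicit pointwise improvements for two applications considered in \cite{SN}, additive noise and the smooth limiter.

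Several ingredients have precedents. Bach \cite{Bach} describes the optimum moment bound for a divergence between two distributions by convex duality. Chamberlain \cite{Chamberlain} uses finite alphabets to obtain efficiency bounds under moment restrictions. Singh and Proesmans \cite{SP} constrain entire moment curves in order to bound entropy production, which is a transport cost. We are not aware of an earlier solution of the corresponding problem for the Fisher information.

\section{Optimum Fisher Information Bound}
Fix a continuous weight $w>0$ on $\Theta$. For absolutely continuous $f\geq0$ put
\begin{align}
J(f)=\int_{\{f>0\}}w\,\frac{\dot f^2}{f}\dd\theta.
\end{align}
The functional $J$ is convex and positively homogeneous, hence subadditive. By Tonelli's theorem, $\int wF\dd\theta$ is the integral of $J(p(z;\cdot))$ over $z$.

\subsection{Derivation of the Weighted Bound}
Call a continuous function $\ve\lambda:\Theta\to\R^{L+1}$ \emph{admissible} if
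\begin{align}\label{adm}
\int_\Theta\ve\lambda\tp(\theta)\vphi(z)\,\psi^2\dd\theta\leq4\int_\Theta w\dot\psi^2\dd\theta
\qquad\forall z\in\mathcal Z,\ \forall\psi\in H^1(\Theta).
\end{align}
This says that, for each output value, a Sturm--Liouville operator in the variable $\theta$ is nonnegative. It suffices to check \eqref{adm} for positive $\psi\in C^1$, since both sides depend only on $|\psi|$ and are continuous in $H^1$.

If $J(f)<\infty$, we may insert $\psi=\sqrt{f+\epsilon}$ and let $\epsilon\to0$, which gives
\begin{align}\label{admf}
\int_\Theta\ve\lambda\tp\vphi(z)\,f\dd\theta\leq J(f).
\end{align}
Taking $f=p(z;\cdot)$ and integrating over $z$, we obtain
\begin{align}\label{weak}
\int_\Theta\ve\lambda\tp\E[\vphi(Z)]\dd\theta\leq\int_\Theta wF\dd\theta.
\end{align}
The weighted information is therefore bounded from below by
\begin{align}\label{Tw}
T_w=\sup_{\ve\lambda\ \text{admissible}}\ \int_\Theta\ve\lambda\tp(\theta)\vm(\theta)\dd\theta.
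\end{align}

\subsection{Optimality of the Weighted Bound}
We show in three steps that finite models approach \eqref{Tw}.

\subsubsection{Realizing nearby curves}
An interior point of the cone generated by $\vphi(\mathcal Z)$ is interior to a simplex in that cone, and hence to a cone generated by finitely many $\vphi(z)$. By compactness there is a finite set $A\subset\mathcal Z$ such that $\vm(\Theta)$ lies in the interior $\mathcal C_A$ of the cone generated by $\vphi(A)$. For $\vx\in\mathcal C_A$ the function
\begin{align}
\ve\xi\mapsto\sum_{z\in A}{\rm e}^{\ve\xi\tp\vphi(z)}-\ve\xi\tp\vx
\end{align}
has a positive definite Hessian. It tends to infinity along every ray, because for $\ve\xi\neq\ve0$ either some $\ve\xi\tp\vphi(z)$ is positive or $\ve\xi\tp\vx<0$. It thus has a unique minimizer $\ve\xi(\vx)$, which is smooth in $\vx$. The functions $P_z(\vx)={\rm e}^{\ve\xi\tp(\vx)\vphi(z)}$ are positive and satisfy
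\begin{align}\label{lift}
\sum_{z\in A}P_z(\vx)\vphi(z)=\vx.
\end{align}
They are homogeneous of degree one, since the first entry of $\vphi$ is $1$.

\subsubsection{Finding a multiplier}
On the Banach space $C^1(\Theta;\R^{L+1})$ define
\begin{align}
V(\vx)=\inf\Big\{\sum_jJ(f_j):\ \vx=\sum_jf_j\,\vphi(z_j)\Big\},
\end{align}
where the sums are finite, $z_j\in\mathcal Z$, the $f_j$ are positive $C^1$ functions, and $\inf\emptyset=\infty$. Merging repeated letters does not increase the cost, so $V(\vm)$ is the infimum of $\int wF\dd\theta$ over the finite models with moments $\vm$.

The functional $V$ is nonnegative, convex and positively homogeneous. By \eqref{lift} it is bounded on a neighborhood of $\vm$. It is therefore continuous at $\vm$ and, by the Hahn--Banach theorem, has a continuous subgradient $\Lambda$ there. Homogeneity gives $\Lambda(\vm)=V(\vm)$ and $\Lambda\leq V$. In particular,
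\begin{align}\label{Lam}
\Lambda\big(f\vphi(z)\big)\leq J(f)
\end{align}
for all $z$ and all positive $f\in C^1$.

\subsubsection{Smoothing the multiplier}
Let $\eta$ be a smooth probability density supported in the interior of $\Theta$. With $\tau_t(\theta)=(1-\epsilon)\theta+\epsilon t$, set
\begin{align}
(K_\epsilon\vx)(\theta)=\int\eta(t)\,\vx(\tau_t(\theta))\dd t
=\int_\Theta\frac1\epsilon\,\eta\Big(\frac{u-(1-\epsilon)\theta}{\epsilon}\Big)\vx(u)\dd u.
\end{align}
The kernel is smooth, so $\Lambda(K_\epsilon\vx)=\int\ve\lambda_\epsilon\tp\vx\dd\theta$ for a continuous function $\ve\lambda_\epsilon$. Jensen's inequality and a change of variables give
\begin{align}
J(K_\epsilon f)\leq\int\eta(t)J(f\circ\tau_t)\dd t\leq c_\epsilon J(f),\qquad
c_\epsilon=(1-\epsilon)\max_{\theta,t\in\Theta}\frac{w(\theta)}{w(\tau_t(\theta))}.
\end{align}
Applying \eqref{Lam} to $K_\epsilon f$ shows that $\ve\lambda_\epsilon/c_\epsilon$ is admissible. As $\epsilon\to0$, we have $c_\epsilon\to1$ and $K_\epsilon\vm\to\vm$ in $C^1$. Hence $T_w\geq\Lambda(\vm)=V(\vm)$. Together with \eqref{weak}, this proves the following.

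\begin{result}[Best weighted bound]\label{r1}
Every model with moments $\vm$ satisfies $\int wF\dd\theta\geq T_w$. The infimum of the left side over these models equals $T_w$, even if only finite models are allowed. Moreover, $T_w$ is continuous in $\vm$ with respect to the $C^1$ norm.
\end{result}

Consequently, a lower bound on $\int wF\dd\theta$ in terms of $\vm$ needs to be verified only for finite models.

\subsection{Pointwise Form of the Bound}
At a fixed parameter value define
\begin{align}\label{Tp}
T(\theta)=\sup\big\{2\ve\beta\tp\dot{\vm}(\theta)-\ve\alpha\tp\vm(\theta):\
(\ve\beta\tp\vphi)^2\leq\ve\alpha\tp\vphi\ \text{on }\mathcal Z\big\}.
\end{align}
Expanding $\E[(s-\ve\beta\tp\vphi)^2]\geq0$ gives $F\geq T$. The choice $\ve\beta\tp\vphi=\dot{\ve\mu}_t\tp\ve R_t^{-1}(\ve t-\ve\mu_t)$ and $\ve\alpha\tp\vphi=(\ve\beta\tp\vphi)^2$ gives $T\geq S_{\ve t}$.

To see that $T$ is optimum at $\theta_0$, consider the infimum over finite sums with $p_j>0$,
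\begin{align}
V_0(\vx,\vx')=\inf\Big\{\sum_jp_js_j^2:\ \sum_jp_j\vphi(z_j)=\vx,\ \sum_jp_js_j\vphi(z_j)=\vx'\Big\}.
\end{align}
This function is convex and positively homogeneous. By \eqref{lift} and its derivative, it is finite near $(\vm(\theta_0),\dot{\vm}(\theta_0))$. As above, a subgradient $(-\ve\alpha,2\ve\beta)$ at this point defines a linear minorant which is exact there. Testing it on a single letter gives $-\ve\alpha\tp\vphi(z)+2s\ve\beta\tp\vphi(z)\leq s^2$ for all real $s$, which is the constraint in \eqref{Tp}. Thus $V_0(\vm(\theta_0),\dot{\vm}(\theta_0))\leq T(\theta_0)$.

It remains to extend a feasible collection $(z_j,p_j,s_j)$ to a model which matches the entire curve $\vm$. Enlarge $A$ so that it contains the $z_j$. For $0<\epsilon<1$ and a smooth cutoff $0\leq\chi\leq1$ equal to one near $\theta_0$, put
\begin{align}
\hat{\vm}(\theta)=\sum_jp_j{\rm e}^{s_j(\theta-\theta_0)}\vphi(z_j),\qquad
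\vx=\vm-(1-\epsilon)\chi\hat{\vm}.
\end{align}
Then $\vx=(1-(1-\epsilon)\chi)\vm+(1-\epsilon)\chi(\vm-\hat{\vm})$. The first coefficient is at least $\epsilon$, and the second term tends to zero uniformly as the support of $\chi$ shrinks. For a small support, $\vx$ therefore stays in $\mathcal C_A$.

Place the mass $P_z(\vx(\theta))$ at each $z\in A$ and add $(1-\epsilon)\chi p_j{\rm e}^{s_j(\theta-\theta_0)}$ at $z_j$. This is a finite model with moments $\vm$. At $\theta_0$ we have $(\vx,\dot{\vx})=\epsilon(\vm,\dot{\vm})$, so subadditivity and homogeneity give
\begin{align}
F(\theta_0)\leq(1-\epsilon)\sum_jp_js_j^2+\epsilon F_A(\theta_0),
\end{align}
where $F_A$ is the information of the fixed model $P_z(\vm(\theta))$. Letting $\epsilon\to0$ completes the argument.

\begin{result}[Best pointwise bound]\label{r2}
We have $F(\theta)\geq T(\theta)\geq S_{\ve t}(\theta)$. For each $\theta_0$, the value $T(\theta_0)$ is the infimum of $F(\theta_0)$ over the finite models which have the moments $\vm$ on all of $\Theta$.
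\end{result}

Integrating $F\geq T$ for finite models and using Result~\ref{r1} yields \eqref{chain}.

\section{Special Cases of the Optimum Bound}
\subsection{Unrestricted Real Outputs}
In the polynomial case, the constraint in \eqref{Tp} forces $\ve\beta\tp\vphi$ to have degree at most $n$. The best choice of $\ve\alpha\tp\vphi$ is then its square, and maximizing over $\ve\beta$ gives
\begin{align}
T(\theta)=S_n(\theta).
\end{align}

We also record a comparison principle. Dividing \eqref{adm} by $z^{2n}$ and letting $z\to\infty$ shows that $\lambda_{2n}\leq0$ for every admissible $\ve\lambda$. By \eqref{weak}, any model therefore obeys
\begin{align}\label{mono}
\E[Z^k]=m_k\ \ (k<2n),\quad\E[Z^{2n}]\leq m_{2n}\ \text{ on }\Theta
\quad\Longrightarrow\quad\int_\Theta wF\dd\theta\geq T_w.
\end{align}

\subsection{Bounded Outputs}
Let $\mathcal Z=[-1,1]$ and let the raw moments $m_1,\dots,m_4$ be known. Then $m_2^2<m_4<m_2<1$, and $c=(m_2-m_4)/(1-m_2)$ lies in $(0,m_2)$. In \eqref{Tp} choose
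\begin{align}
\ve\beta\tp\vphi=az+bz^3,\qquad\ve\alpha\tp\vphi=(az+bz^3)^2+b^2(1-z^2)(z^2-c)^2.
\end{align}
The sixth powers cancel, and
\begin{align}
\ve\alpha\tp\vm=a^2m_2+2abm_4+b^2m_6^+,\qquad m_6^+=m_4-\frac{(m_2-m_4)^2}{1-m_2},
\end{align}
where $m_6^+$ is the classical upper bound for the sixth moment \cite{Karlin}. Maximizing over $a$ and $b$ gives
\begin{align}\label{bounded}
F(\theta)\geq T(\theta)\geq\frac{\dot m_1^2}{m_2}
+\frac{(1-m_2)(m_2\dot m_3-m_4\dot m_1)^2}{m_2(m_2-m_4)(m_4-m_2^2)}.
\end{align}

At a point of symmetry, where $m_1=m_3=\dot m_2=\dot m_4=0$, the first term on the right is $S(\theta)$ and the second inequality is an equality. Indeed, the symmetric law on $\{\pm\sqrt c,\pm1\}$ with second moment $m_2$ has fourth moment $m_4$ and sixth moment $m_6^+$. With the maximizing polynomial $az+bz^3$ as its score, it reproduces $\dot{\vm}$, and its information is the right side of \eqref{bounded}. For the example \eqref{example} we get $T(0)=F(0)=5/2$, whereas $S(0)=0$.

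\subsection{Nearly Discrete Outputs}
We return to the polynomial case. Let $Q(z,\theta)=\prod_{i=1}^n(z-z_i(\theta))$ be the monic orthogonal polynomial of degree $n$. Its zeros are real and simple, and Gauss quadrature \cite{Szego} provides weights $\omega_i(\theta)>0$ with $\sum_i\omega_iz_i^k=m_k$ for $k<2n$. The nodes and weights are smooth functions of these moments. Put
\begin{align}
D=\E[Q^2]=m_{2n}-\sum_i\omega_iz_i^{2n},\qquad e_i=\omega_i\,\dot z_i\,Q'(z_i),
\end{align}
where the prime denotes $\partial/\partial z$. Since $\E[sQ]=-\E[\dot Q]=\sum_ie_i$, we have
\begin{align}\label{Sn}
S_n=S_{n-1}+\frac{(\sum_ie_i)^2}{D},\qquad S_0=0.
\end{align}
Now lower $m_{2n}$ so that $D$ becomes $\epsilon D$, keeping the other moments. Denote the resulting bounds by $T_w^\epsilon$ and $S_n^\epsilon$.

\subsubsection{Lower estimate}
Take $a,k_i\in C^1(\Theta)$, with $a$ vanishing at the endpoints and $|k_i|\leq1$. Let $0\leq\chi\leq1$ be a smooth bump with $\chi(0)=1$, so narrow that the functions $\chi(z-z_i)$ have disjoint supports for every $\theta$. Then
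\begin{align}
h(z,\theta)=a\,Q(z,\theta)\sum_ik_i\,\chi(z-z_i)
\end{align}
satisfies $h^2\leq a^2Q^2$, and $\dot h$ is bounded and continuous. For a finite model with the modified moments, we integrate $\epsilon wF\geq2\E[hs]-\E[h^2]/(\epsilon w)$ by parts and obtain
\begin{align}
\epsilon\int_\Theta wF\dd\theta\geq\int_\Theta\Big(-2\E[\dot h]-\frac{a^2D}{w}\Big)\dd\theta.
\end{align}
Along any sequence of such models with $\epsilon\to0$, the output law converges weakly to $\sum_i\omega_i\delta_{z_i}$ for each $\theta$. This is because $\E[Q^2]\to0$ drives the mass to the nodes, while the lower moments fix the weights. Hence $-\E[\dot h]\to a\sum_ik_ie_i$ boundedly. By Result~\ref{r1},
\begin{align}\label{low}
\liminf_{\epsilon\to0}\epsilon T_w^\epsilon\geq\int_\Theta\Big(2a\sum_ik_ie_i-\frac{a^2D}{w}\Big)\dd\theta.
\end{align}
Letting $k_i\to\operatorname{sign}e_i$ and $a\to w\sum_i|e_i|/D$ in $L^2$ turns the right side into $\int w(\sum_i|e_i|)^2/D\dd\theta$.

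\subsubsection{Upper estimate}
Take positive $v_i\in C^1(\Theta)$ with $\sum_i\omega_iQ'(z_i)^2v_i<D$, and consider the Gaussian mixture $\sum_i\tilde\omega_i\,\mathcal N(\tilde z_i,\epsilon v_i)$. Its moments of orders $0,\dots,2n-1$ are polynomials in the weights, means and variances. At zero variances, their Jacobian determinant with respect to the weights and means is a confluent Vandermonde determinant times $\prod_i\omega_i$, and so is nonzero. For small $\epsilon$, the implicit function theorem and the compactness of $\Theta$ allow us to match these moments exactly, with $\tilde\omega_i-\omega_i$ and $\tilde z_i-z_i$ of order $\epsilon$ in $C^1$. Moreover,
\begin{align}
\E[Q^2]=\epsilon\sum_i\omega_iQ'(z_i)^2v_i+O(\epsilon^2)\leq\epsilon D,
\end{align}
so \eqref{mono} applies. Revealing the mixture index cannot reduce the information, whence
\begin{align}
F\leq\sum_i\Big(\frac{\dot{\tilde\omega}_i^2}{\tilde\omega_i}
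+\frac{\tilde\omega_i\dot{\tilde z}_i^2}{\epsilon v_i}+\frac{\tilde\omega_i\dot v_i^2}{2v_i^2}\Big)
=\frac1\epsilon\sum_i\frac{\omega_i\dot z_i^2}{v_i}+O(1).
\end{align}
Thus $\limsup\epsilon T_w^\epsilon\leq\int w\sum_i\omega_i\dot z_i^2/v_i\dd\theta$. By uniform approximation this also holds for the continuous functions
\begin{align}
v_i=\frac{D}{\omega_iQ'(z_i)^2}\,\frac{|e_i|+\eta}{\sum_j|e_j|+2n\eta},\qquad\eta>0.
\end{align}
For these, $\sum_i\omega_i\dot z_i^2/v_i\leq(\sum_i|e_i|)(\sum_i|e_i|+2n\eta)/D$. Letting $\eta\to0$, we meet the lower estimate.

\begin{result}[Exact leading term]\label{r3}
In the polynomial case,
\begin{align}\label{lead}
\lim_{\epsilon\to0}\epsilon T_w^\epsilon=\int_\Theta w\,\frac{(\sum_i|e_i|)^2}{D}\dd\theta,\qquad
\lim_{\epsilon\to0}\epsilon\int_\Theta wS_n^\epsilon\dd\theta=\int_\Theta w\,\frac{(\sum_ie_i)^2}{D}\dd\theta.
\end{align}
\end{result}

The second limit is immediate from \eqref{Sn}. The projection bound lets the motions of the nodes cancel each other, and the optimum bound does not.

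\subsection{Four Moments}
For $n=2$ the nodes are $z_\pm=c\pm d$, where now
\begin{align}
c=\mu_1+\tfrac12\gamma\sqrt{\mu_2},\qquad d=\tfrac12\sqrt{\mu_2(\gamma^2+4)}.
\end{align}
Here $D=\mu_2^2\Delta$ and $e_+e_-=-\mu_2\dot z_+\dot z_-$. The term which \eqref{lead} adds to \eqref{sn} is therefore
\begin{align}\label{Gamma}
\Gamma(\theta)=\frac{(|e_+|+|e_-|)^2-(e_++e_-)^2}{D}=\frac{4\max\{\dot z_+\dot z_-,0\}}{\mu_2(\kappa-\gamma^2-1)}.
\end{align}

We now derive a version which involves no limit. The variable $Y=(Z-c)/d$ satisfies
\begin{align}\label{Ymom}
\E[Y]=\E[Y^3]=\rho=\frac{-\gamma}{\sqrt{\gamma^2+4}},\qquad\E[Y^2]=1,\qquad
\E[(Y^2-1)^2]=\delta=\frac{16\Delta}{(\gamma^2+4)^2}.
\end{align}
With $u=\dot c/d$ and $v=\dot d/d$, we have $e_\pm=\pm d^2(1\pm\rho)(u\pm v)$ and $D=d^4\delta$. On the set where $\Gamma>0$, it follows that $|v|<|u|$ and
\begin{align}\label{ident}
\frac{4(u+\rho v)^2}{\delta}=S-\frac{\dot\mu_1^2}{\mu_2}+\Gamma.
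\end{align}
We use the test function $b(y)=2y(y^2-1)/(1+y^2)$, whose expectation is not part of the data. It obeys
\begin{align}\label{b}
b^2\leq(y^2-1)^2,\qquad b'=2+(y^2-1)-(y^2-1)^2r(y),\qquad
0<r(y)=\frac{3+y^2}{(1+y^2)^2}\leq\frac{4}{1+|y|}.
\end{align}
By \eqref{Ymom}, the quantity $N=\E[b'(Y)(u+vY)]$ thus satisfies $|N-2(u+\rho v)|\leq4|u|\delta$ wherever $\Gamma>0$.

Assume $\vm\in C^2$. Let $\psi\in C^1$ vanish at the endpoints and have compact support in $\{\Gamma>0\}$. Put $a=2(u+\rho v)/\delta$ and $\varphi=2\dot\psi+\psi\dot a/a$. For a finite model,
\begin{align}
\frac{{\rm d}}{{\rm d}\theta}\big(\psi^2a\E[b(Y)]\big)=\psi a\E[(\psi s+\varphi)b(Y)]-\psi^2aN.
\end{align}
Expanding $\E[(\psi s+\varphi-\psi ab(Y))^2]\geq0$ and integrating, we get
\begin{align}
\int_\Theta(\psi^2F+\varphi^2)\dd\theta\geq\int_\Theta\psi^2(2aN-a^2\delta)\dd\theta
\geq\int_\Theta\psi^2\Big(\frac{4(u+\rho v)^2}{\delta}-32u^2\Big)\dd\theta,
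\end{align}
where the last step uses $|a|\delta\leq4|u|$. If $\psi^2\leq w$, we apply $F\geq S$ with the remaining weight $w-\psi^2$. Then \eqref{ident} and Result~\ref{r1} give the explicit inequality
\begin{align}\label{explicit}
T_w\geq\int_\Theta wS\dd\theta+\int_\Theta\psi^2\Gamma\dd\theta
-\int_\Theta\Big[\psi^2\Big(\frac{\dot\mu_1^2}{\mu_2}+32u^2\Big)+\Big(2\dot\psi+\psi\frac{\dot a}{a}\Big)^2\Big]\dd\theta.
\end{align}
When $\Delta$ is replaced by $\epsilon\Delta$, the gain $\Gamma$ is multiplied by $1/\epsilon$ and the last integral does not change.

\section{Approximation Quality of the Projection Bound}
We next determine, in the polynomial case, exactly when $T_w$ improves on $S_n$. Define
\begin{align}\label{g}
g(z,\theta)=\sum_{k=0}^ng_k(\theta)z^k\quad\text{by}\quad\sum_{k=0}^nm_{j+k}\,g_k=\dot m_j,\quad0\leq j\leq n,
\end{align}
and put $G(z,\theta)=\int_{\theta_0}^\theta g(z,t)\dd t$ for a fixed $\theta_0\in\Theta$. The polynomial $g$ depends only on the data. It is the projected score, so $S_n=\E[g^2]$ and, for finite models, $F-S_n=\E[(s-g)^2]$.

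\subsection{Cases of Equality}
Suppose that $T_w=\int wS_n\dd\theta$. Result~\ref{r1} provides finite models, indexed by $j$, with $\int\E_j[(s_j-g)^2]\dd\theta\to0$. Along a subsequence their laws at $\theta_0$ converge weakly to a probability measure $\nu$. For a continuous function $f(z)$ with compact support,
\begin{align}
\frac{{\rm d}}{{\rm d}\theta}\E_j[f{\rm e}^{-G}]=\E_j[f{\rm e}^{-G}(s_j-g)]\to0\quad\text{in }L^1(\Theta).
\end{align}
Hence $\E_j[f{\rm e}^{-G}]\to\int f\dd\nu$ for every $\theta$, which means that the laws at $\theta$ converge vaguely to ${\rm e}^{G}\nu$. The moment of order $2n$ is fixed, so uniform integrability and Fatou's lemma give
\begin{align}\label{expo}
\int z^k{\rm e}^{G(z,\theta)}\dd\nu=m_k(\theta)\ \ (0\leq k<2n),\qquad
\int z^{2n}{\rm e}^{G(z,\theta)}\dd\nu\leq m_{2n}(\theta),\qquad\forall\theta\in\Theta.
\end{align}

Conversely, suppose that \eqref{expo} holds for some $\nu$. The model ${\rm e}^G$ has the score $g$. Its information is at most $S_n$, because the coefficient of $z^{2n}$ in $g^2$ is nonnegative. By \eqref{mono} and \eqref{chain}, $T_w=\int wS_n\dd\theta$.

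Condition \eqref{expo} is an analogue of the exponential-family criterion for attaining the Cram\'er--Rao bound \cite{Wijsman}. In essence it requires the exponential replacement of \cite{SNB} to exist along the whole interval. It holds for the Laplacian example of \cite{SN}: a symmetric output whose square is gamma distributed with shape $1/5$ and mean $\mu_2(\theta)$ has $\kappa=6$ and $F=\dot\mu_2^2/(5\mu_2^2)=S$. The factor $4/5$ found there is thus unavoidable with four moments.

\subsection{Generic Moment Curves}
Assume \eqref{expo} and let $g_n(\theta_1)\neq0$ at an interior point $\theta_1$. For small $t>0$ the two polynomials $G(z,\theta_1\pm t)-G(z,\theta_1)$ have degree $n$ and leading coefficients of opposite signs. Hence $\int{\rm e}^{G(z,\theta_1)+\eta|z|^n}\dd\nu<\infty$ for some $\eta>0$. The functions
\begin{align}
\tilde m_k(\ve\xi)=\int z^k{\rm e}^{\xi_0+\xi_1z+\dots+\xi_nz^n}\dd\nu
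\end{align}
are therefore analytic near $\ve\xi(\theta_1)$, where $\ve\xi(\theta)$ is the coefficient vector of $G$.

Differentiating $m_n=\tilde m_n(\ve\xi(\theta))$ and comparing with \eqref{g} gives $g_n(\tilde m_{2n}-m_{2n})=0$. Thus $\tilde m_{2n}=m_{2n}$ near $\theta_1$, and the Jacobian of $\ve\xi\mapsto(\tilde m_0,\dots,\tilde m_n)$ is the invertible matrix $\ve H$. By the inverse function theorem, $m_{2n}(\theta)$ is an analytic function of $m_1(\theta),\dots,m_n(\theta)$ near $\theta_1$.

An arbitrarily small perturbation destroys this property. Approximate a given moment curve by a polynomial one. Since $[\ve H^{-1}]_{nn}>0$, adding a small multiple of $\theta-\theta_1$ to $m_n$ ensures that $g_n(\theta_1)\neq0$. Then add a small nonzero multiple of ${\rm e}^{-1/(\theta-\theta_1)^2}$ to $m_{2n}$. Now $m_1,\dots,m_n$ are analytic at $\theta_1$ and $m_{2n}$ is not, so \eqref{expo} fails. Strict inequality is also an open condition, by the continuity in Result~\ref{r1}.

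\begin{result}[Strict improvement]\label{r4}
In the polynomial case,
\begin{align}
T_w>\int_\Theta wS_n\dd\theta
\end{align}
holds if and only if no probability measure $\nu$ satisfies \eqref{expo}. For every $1\leq r\leq\infty$, it holds on an open and dense subset of the $C^r$ moment curves with $m_0=1$ and positive definite $\ve H$.
\end{result}

\section{Applications of the Optimum Bound}
\subsection{Worst-Case Noise with Given Kurtosis}
For the additive system $Z=x(\theta)+W$ with noise density $q$, we have $F=\dot x^2I(W)$, where $I(W)=\int q'^2/q\dd y$. For symmetric noise, \eqref{sn} gives only the Gaussian value $\dot x^2/\mu_2$, whatever the kurtosis. We show that every $W$ with a density and a finite fourth moment, centered or not, satisfies
\begin{align}\label{Phi}
I(W)\E[W^2]\geq\Phi\Big(\frac{\E[W^4]}{\E[W^2]^2}\Big),\qquad
\Phi(k)=1+\frac{\max\{3-k,0\}^2}{k(k-1)}.
\end{align}

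Normalize $\E[W^2]=1$ and write $k=\E[W^4]>1$. The inequality $I\geq\E[h'(W)]^2/\E[h^2(W)]$ with $h(y)=y$ gives $I\geq1$. With $h=b$ from \eqref{b}, it gives $I\geq(2-4(k-1))^2/(k-1)$ for $k\leq3/2$. Hence $I/\Phi(k)\geq1$ for $k\geq3$, and $I/\Phi(k)\geq1-o(1)$ uniformly as $k\to1$ or $k\to3$.

Suppose that $c_0=\inf I/\Phi(k)<1$. Along a minimizing sequence, $k$ then stays in a compact subset of $(1,3)$. It follows that $c_0>0$ and that the square roots of the densities are bounded in $H^1(\R)$. A subsequence converges weakly and locally uniformly to some $\psi\geq0$. The bounded fourth moments preserve the total mass and the second moment, while $I$ and $k$ cannot increase in the limit. Since $\Phi$ is nonincreasing, $q=\psi^2$ is a minimizer, with $1<k<3$ and $I=c_0\Phi(k)$.

Write $A_j=\int y^j\psi^2\dd y$. By scaling, $\psi$ minimizes the nonnegative functional
\begin{align}
\frac{4A_2}{A_0^2}\int\psi'^2\dd y-c_0\,\Phi\Big(\frac{A_0A_4}{A_2^2}\Big).
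\end{align}
As is usual for minimum Fisher information problems \cite{Zivo} \cite{Bercher}, the first variation is a Schr\"odinger equation,
\begin{align}
4\psi''=U\psi,\qquad U=By^4+(I-2Bk)y^2+Bk-2I,\qquad B=c_0|\Phi'(k)|>0.
\end{align}
Because $U\to\infty$, the maximum principle shows that $\psi$ decays exponentially, and by the equation so do its derivatives. The equation also implies $q'''=Uq'+U'q/2$. Multiplying by $y^3$ and integrating gives the hypervirial identity (cf.\ \cite{Hirschfelder})
\begin{align}
6=\E\big[3W^2U(W)+\tfrac12W^3U'(W)\big]=5B\E[W^6]+4k(I-2Bk)+3(Bk-2I).
\end{align}
This determines the sixth moment of the minimizer. With $M=k(k-1)$,
\begin{align}
\E[W^6]-k^2=\frac35M+\frac{6/c_0+(6-4k)\Phi}{5|\Phi'|}.
\end{align}
Put $t=3-k$, so that $\Phi=1+t^2/M$ and $|\Phi'|=t(5k-3)/M^2$. Then
\begin{align}
6+(6-4k)\Phi=\frac tM\big(2(5k-3)-8(k-1)t\big)\leq2M|\Phi'|,
\end{align}
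and therefore
\begin{align}\label{m6}
\E[W^6]-k^2\leq M+\frac{6(1-c_0)}{5c_0|\Phi'|}.
\end{align}

We can now use the cubic projection bound of \cite{Jarrett} \cite{BRT}. The variables $W$ and $W^3-kW$ are orthogonal, and their inner products with $-q'/q$ are $1$ and $t$. Bessel's inequality gives $t^2\leq(I-1)(\E[W^6]-k^2)$. We insert \eqref{m6} and use $(I-1)M=t^2-(1-c_0)M\Phi$ and $0\leq I-1\leq c_0t^2/M$. This yields
\begin{align}
t^2\leq t^2-(1-c_0)M\Big(\Phi-\frac{6t}{5(5k-3)}\Big).
\end{align}
The bracket is positive, since $\Phi\geq1+t^2/k^2\geq2t/k$ and $5k-3\geq2k$. This contradiction proves \eqref{Phi}. We apply it to the centered noise and to the shifted noise $Y$ of \eqref{Ymom}, and combine the two bounds with \eqref{sn}.

\begin{result}[Additive noise]\label{r5}
Every additive system whose noise has a density and a finite fourth moment satisfies, at each $\theta$,
\begin{align}\label{additive}
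F(\theta)\geq\frac{\dot\mu_1^2}{\mu_2}\max\Big\{1+\frac{\gamma^2}{\Delta},\ \ \Phi(\kappa),\ \
\frac{4}{\gamma^2+4}\,\Phi\Big(1+\frac{16\Delta}{(\gamma^2+4)^2}\Big)\Big\}.
\end{align}
\end{result}

The first entry is \eqref{sn}. For $\gamma=0$ the second entry improves it for every $\kappa<3$, by the factor $3/2$ at $\kappa=2$ and by the factor $4$ at $\kappa=3/2$. For fixed $\gamma$ and $\Delta\to0$, the third entry is asymptotic to $(\gamma^2+4)/\Delta$, in agreement with \eqref{Gamma}.

To check the tightness of \eqref{Phi}, let $W$ be the sum of a standard Gaussian variable and an independent symmetric variable with values $\pm\sqrt a$. Then
\begin{align}
\E[W^2]=1+a,\qquad\kappa=3-\frac{2a^2}{(1+a)^2},\qquad I(W)=1-a\E[\sech^2(\sqrt aW)].
\end{align}
As $a\to0$, Taylor expansion gives $I=1-a+a^2-a^3+\frac53a^4+O(a^5)$. Hence $(1+a)I-1\sim\frac23a^4\sim\Phi(\kappa)-1$. As $a\to\infty$, we have $(1+a)I\leq1+a\sim4/(\kappa-1)\sim\Phi(\kappa)$. The excess $\Phi-1$ is thus asymptotically exact at both ends of $(1,3)$.

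\subsection{Worst-Case Systems without Additivity}
The preceding gain persists on average for systems which are not additive. Let $\Theta=[0,\ell]$, $w=1$, $\mu_1=\theta$ and $\mu_2=1$, and let $\gamma$ and $\kappa$ be constant. Let $I_\star$ be the infimum of $I(W)$ over standardized noise with this skewness and kurtosis. It is at least the maximum in \eqref{additive}. Additive models show that $T_w\leq\ell I_\star$.

For a converse we randomize the parameter, as in the proof of the Van Trees inequality \cite{Trees}. Take a finite model with letters $z_j$ and probabilities $p_j$. Draw $\theta$ from a density $\psi^2$, where $\psi\in C^1$ vanishes at the endpoints. Then $W=Z-\theta$ has the prescribed moments and the density $y\mapsto\sum_j(\psi^2p_j)(z_j-y)$. Subadditivity and $\sum_j\dot p_j=0$ give
\begin{align}
I_\star\leq\sum_j\int_\Theta\Big(2\dot\psi+\psi\frac{\dot p_j}{p_j}\Big)^2p_j\dd\theta
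=\int_\Theta(\psi^2F+4\dot\psi^2)\dd\theta.
\end{align}
Let $\psi$ equal $(\ell-t)^{-1/2}$ on $[t,\ell-t]$ and fall to zero along quarter sine waves at both ends. This yields $\int F\dd\theta\geq(\ell-t)I_\star-\pi^2/t$. With $t=\pi/\sqrt{I_\star}$ and Result~\ref{r1}, we arrive at
\begin{align}
\ell I_\star-2\pi\sqrt{I_\star}\leq T_w\leq\ell I_\star.
\end{align}
If $2t>\ell$, the left side is negative and there is nothing to prove. Additive noise is therefore the worst case up to an error which does not grow with $\ell$. In particular, for $\gamma=0$ the ratio $T_w/\int S\dd\theta$ tends to $I_\star\geq\Phi(\kappa)$ as $\ell\to\infty$, and this is unbounded as $\kappa\to1$.

\subsection{Guaranteed Information of the Smooth Limiter}
Finally, consider the limiter $Z=\erf(Y/\sqrt{2\zeta^2})$ with input $Y\sim\mathcal N(\theta,1)$ studied in \cite{SN}. Its output lies in $[-1,1]$, and $\theta=0$ is a point of symmetry with $\dot m_k=\E[YZ^k]$. Since $\erf$ is strictly concave on the positive axis, $Y/Z$ is a strictly increasing function of $Z^2$. These two variables are thus positively correlated under the law weighted by $Z^2/m_2$, which means that
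\begin{align}
m_2\dot m_3-m_4\dot m_1>0.
\end{align}
For every $\zeta>0$, the bound \eqref{bounded} therefore strictly exceeds $S(\theta)$ at $\theta=0$, and by continuity in a neighborhood of it.

For $\zeta=1$ and $\theta=0$ the output is uniform, so $m_2=1/3$ and $m_4=1/5$. Differentiating under the expectation gives $\dot m_k=k\pi^{-1/2}\E[\erf^{k-1}(X/\sqrt2)]$ with $X\sim\mathcal N(0,1/2)$. Hence $\dot m_1=\pi^{-1/2}$ and, by the arcsine law, $\dot m_3=6\pi^{-3/2}\arcsin(1/3)$. We obtain
\begin{align}
S(0)=\frac3\pi\approx0.955,\qquad
T(0)=\frac3\pi+\frac{75}{4\pi}\Big(\frac6\pi\arcsin\frac13-\frac35\Big)^2\approx0.969.
\end{align}
The limiter is invertible, so $F=1$. The same four moments thus close almost a third of the gap, and by Result~\ref{r2} no bound based on these moments and the output range can close more.

\section{Conclusion}
We have determined the least Fisher information compatible with given moment curves, both in weighted average and at a single parameter value. For unrestricted real outputs, the projection bounds are optimum at each point separately, but generically they cannot be approached over an interval. The optimum weighted bound exceeds them by a factor which can be arbitrarily large. For bounded outputs and for additive noise, we have also obtained explicit pointwise improvements which need no moment beyond the fourth.

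\end{document}
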